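# A short convergence proof for a subspace SQP method under corrected hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the global convergence theorem of Lee, Jung, Yuan and Yun for a subspace SQP method that linearizes only the most violated equality constraints. The theorem is false as stated. We give two examples that satisfy all of its hypotheses and have only infeasible limit points. We then prove its conclusion, by a short and self-contained argument, under the original compactness and regularity assumptions and two further conditions. First, the increases of the penalty parameter, weighted by the constraint violation, are summable. Second, the gaps between the largest violation and the largest omitted violation are not summable. Neither condition can be deleted. For affine constraints with no zero KKT multiplier, the second condition is also necessary whenever the first holds.

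**Keywords** Equality constrained optimization · SQP method · Subspace techniques · Global convergence · Exact penalty function

**Mathematics Subject Classification** 90C30 · 90C55 · 65K05

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c_j(x)=0,\quad j=1,\dots,m, \tag{1}$$

with continuously differentiable functions $f,c_j:\mathbb R^n\to\mathbb R$.

Sequential quadratic programming (SQP) treats (1) by minimizing quadratic models subject to linearized constraints; see [2] for a survey. To make the subproblems smaller, Yuan [14, 15] suggested restricting the step to a subspace and keeping only some of the equations. Such techniques are reviewed in [9]. Lee et al. [8] combined them with a damped limited-memory BFGS update and a line search on the $L_\infty$ penalty function. Their main result, [8, Theorem 4], asserts that every limit point of the iterates is a Karush–Kuhn–Tucker (KKT) point. Its proof, modeled on Powell [11], compares two auxiliary convex functions. We know of no other proof and of no earlier correction. The recent analyses of Zhang and Zardini [17] and of Goyens and Feppon [5] deal with methods that linearize every constraint.

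**Theorem 4 of [8] cannot be proved at its stated strength, because it is false.** The iterates can converge to an infeasible point, even for a strictly convex quadratic objective with two affine constraints. They can also cycle between two infeasible points, because the penalty parameter is allowed to decrease. For other algorithms, jamming was exhibited by Wolfe [13] and cycling by Chamberlain [4].

We therefore prove a corrected theorem. It keeps the assumptions and the conclusion of [8, Theorem 4] and adds two conditions, (9) and (10) below, one against each failure. Both are easy to enforce. The proof uses one descent inequality, one first-order expansion and one telescoping sum. It needs no auxiliary convex functions, no separate treatment of feasible and infeasible iterates, and no property of the BFGS matrices beyond eigenvalue bounds. It invokes no result of [8] or [15].

The ingredients are classical. The descent inequality and the telescoping sum go back to Han [6] and Powell [11]. The closest earlier idea is Pshenichny's linearization method [12], which uses a max-type penalty and keeps all constraints within a fixed $\delta>0$ of the largest violation, so that an omitted constraint cannot become the largest during a short step. We use the same estimate with a variable gap. We combine it with a path-length argument that is standard for gradient methods with nonsummable stepsizes [1, 7].

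The method is recalled in Sect. 2. Section 3 proves the corrected theorem and a converse for affine constraints. The counterexamples are in Sect. 4, and Sect. 5 concludes.

## 2 The subspace method for equality constrained optimization

Write $c=(c_1,\dots,c_m)^T$, $A(x)=[\nabla c_1(x),\dots,\nabla c_m(x)]$, and

$$g_k=\nabla f(x_k),\qquad A_k=A(x_k),\qquad v_k=\|c(x_k)\|_\infty,\qquad \phi(x,\sigma)=f(x)+\sigma\|c(x)\|_\infty .$$

A norm without a subscript is Euclidean. At iteration $k$, order the constraints so that $|c_{l_1}(x_k)|\ge\dots\ge|c_{l_m}(x_k)|$, and choose $j_k\in\{1,\dots,m\}$. Put $J_k=\{l_1,\dots,l_{j_k}\}$ and $P_k=[e_{l_1},\dots,e_{l_{j_k}}]$. We define the *gap*

$$\omega_k=\begin{cases}v_k-|c_{l_{j_k+1}}(x_k)| & \text{if } j_k<m,\\ 1&\text{if } j_k=m.\end{cases}$$

Let $B_k$ be a symmetric positive definite matrix. Let the columns of $Q_k$ be an orthonormal basis of a subspace $\mathcal T_k$ that contains $g_k$ and $\nabla c_j(x_k)$ for all $j\in J_k$. The subproblem is

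$$\min_{d\in\mathcal T_k}\ g_k^Td+\tfrac12d^TB_kd\quad\text{subject to}\quad P_k^T\big(A_k^Td+c(x_k)\big)=0. \tag{2}$$

If $A_k$ has full column rank, then so does $Q_k^TA_kP_k$. In that case (2) has a unique solution $d_k\in\mathcal T_k$ and a unique multiplier $\mu_k$. With $r_k=g_k+A_kP_k\mu_k$, they satisfy

$$Q_k^T(B_kd_k+r_k)=0, \tag{3}$$

$$P_k^T\big(A_k^Td_k+c(x_k)\big)=0. \tag{4}$$

**Algorithm 1** (Lee et al. [8])

*Step 1* Choose $x_0$, $\lambda_0$, $\eta\in(0,\frac12)$ and $\tau\in(0,1)$. Put $k=0$.

*Step 2* Compute $d_k$ and $\mu_k$ from (2). Stop if $d_k=0$. Otherwise choose $\sigma_k$.

*Step 3* Let $\alpha_k$ be the first $\alpha$ among $1,\tau,\tau^2,\dots$ for which

$$\phi(x_k+\alpha d_k,\sigma_k)\le\phi(x_k,\sigma_k)+\eta\alpha D_{d_k}\phi(x_k,\sigma_k), \tag{5}$$

where $D_{d_k}$ is the directional derivative along $d_k$.

*Step 4* Put $x_{k+1}=x_k+\alpha_kd_k$ and $\lambda_{k+1}=\lambda_k+\alpha_k(P_k\mu_k-\lambda_k)$. Increase $k$ and return to Step 2.

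We have set the stopping tolerance to zero. If $d_k=0$, then (4) gives $v_k=0$, and (3) gives $r_k=0$ because $r_k\in\mathcal T_k$. So $x_k$ is a KKT point, and from now on we consider infinite runs.

The specific choices in [8] are the following. The penalty parameter is

$$\sigma_k=\|\mu_k\|_1+\rho \tag{6}$$

with a constant $\rho>0$. Let

$$s_i=x_{i+1}-x_i,\qquad y_i=(g_{i+1}+A_{i+1}\lambda_{i+1})-(g_i+A_i\lambda_i).$$

Powell's damping [10] replaces $y_i$ by a convex combination $\bar y_i$ of $y_i$ and $B_is_i$, with $\bar y_i=y_i$ whenever $s_i^Ty_i\ge0.2\,s_i^TB_is_i$. One takes $B_0=I$. For $k\ge1$, the matrix $B_k$ results from $(s_{k-1}^T\bar y_{k-1}/\|s_{k-1}\|^2)I$ by BFGS updates with the last $\min\{k,\bar m\}$ pairs $(s_i,\bar y_i)$; in [8] it is written in the compact form of [3]. Finally,

$$\mathcal T_k=\operatorname{span}\{g_k;\ s_i,\bar y_i\ (\max\{0,k-\bar m\}\le i<k);\ \nabla c_j(x_k)\ (j\in J_k)\}. \tag{7}$$

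## 3 Convergence analysis

The first three assumptions are those of [8].

**Assumption 1** All iterates belong to a compact convex set $\mathcal C$.

**Assumption 2** $A(x)$ has full column rank for every $x\in\mathcal C$.

**Assumption 3** The eigenvalues of all $B_k$ lie in a fixed interval $[\beta_1,\beta_2]$ with $\beta_1>0$.

In our notation, the statement that we disprove in Sect. 4 reads as follows.

**Claim** ([8, Theorem 4]) *Run Algorithm 1 with the damped limited-memory BFGS matrices and the choices (6) and (7). If Assumptions 1–3 hold and $\omega_k>0$ for all $k$, then every limit point of $\{x_k\}$ is a KKT point of (1).*

For the positive results we allow any $B_k$ and $\mathcal T_k$ as in (2), and more general penalty parameters.

**Assumption 4** The sequence $\{\sigma_k\}$ is bounded, and there is $\rho>0$ such that

$$\sigma_k\ge\|\mu_k\|_1+\rho\quad\text{and}\quad\omega_k>0\qquad\text{for all }k. \tag{8}$$

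The proof of Lemma 1 shows that $\{\mu_k\}$ is bounded under Assumptions 1–3 alone. Hence the hypotheses of the Claim imply Assumption 4. The two conditions that we add are

$$\sum_k\max\{\sigma_{k+1}-\sigma_k,0\}\,v_{k+1}<\infty, \tag{9}$$

$$\sum_k\omega_k=\infty. \tag{10}$$

### 3.1 Case I: General constraints

Put $\Delta_k=\sigma_kv_k-g_k^Td_k$.

**Lemma 1** *Under Assumptions 1–4, the sequences $\{d_k\}$ and $\{\mu_k\}$ are bounded, and there are constants $\kappa,M>0$ such that*

$$\Delta_k\ge d_k^TB_kd_k+\rho v_k\ge\kappa\big(\|r_k\|^2+v_k\big), \tag{11}$$

$$\phi(x_k+\alpha d_k,\sigma_k)=\phi(x_k,\sigma_k)-\alpha\Delta_k+o(\alpha)\qquad\text{for }0<\alpha\le\min\{1,\omega_k/M\}. \tag{12}$$

*The term $o(\alpha)$ is uniform in $k$.*

*Proof* Since $r_k\in\mathcal T_k$, equation (3) gives $\|r_k\|=\|Q_k^Tr_k\|\le\beta_2\|d_k\|$. Since $d_k\in\mathcal T_k$, it also gives $d_k^T(B_kd_k+r_k)=0$. By (4), therefore,

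$$-g_k^Td_k=d_k^TB_kd_k-\mu_k^TP_k^Tc(x_k)\ge d_k^TB_kd_k-\|\mu_k\|_1v_k. \tag{13}$$

This and (8) yield (11) with $\kappa=\min\{\beta_1/\beta_2^2,\rho\}$.

By Assumptions 1 and 2, $g_k$ and $v_k$ are bounded, and the least singular value of $A_k$ is bounded away from zero. So $A_kP_k\mu_k=r_k-g_k$ implies $\|\mu_k\|_1=O(1+\|d_k\|)$. Now (13) gives $\|d_k\|^2=O(1+\|d_k\|)$, and both sequences are bounded.

The points $x_k+\alpha d_k$ with $0\le\alpha\le1$ thus lie in one compact set, where the gradients of $f$ and $c_j$ are bounded and uniformly continuous. Hence there is $M>0$ with $|c_j(x_k+\alpha d_k)-c_j(x_k)|\le M\alpha/2$ for all $j$ and $k$. Moreover, using (4), we have uniformly in $k$

$$f(x_k+\alpha d_k)=f(x_k)+\alpha g_k^Td_k+o(\alpha),\qquad c_j(x_k+\alpha d_k)=(1-\alpha)c_j(x_k)+o(\alpha)\quad(j\in J_k).$$

If $M\alpha\le\omega_k$ and $j\notin J_k$, then

$$|c_j(x_k+\alpha d_k)|\le v_k-\omega_k+M\alpha/2\le v_k-M\alpha/2\le|c_{l_1}(x_k+\alpha d_k)|.$$

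For such $\alpha$ the largest violation is attained in $J_k$, so it equals $(1-\alpha)v_k+o(\alpha)$. As $\{\sigma_k\}$ is bounded, (12) follows. □

In particular, $D_{d_k}\phi(x_k,\sigma_k)=-\Delta_k<0$, and every line search terminates.

**Theorem 1** *Suppose that Assumptions 1–4 and (9) hold. If (10) holds, then every limit point of $\{x_k\}$ is a KKT point of (1). More precisely, if some limit point $x_*$ is not a KKT point, then*

$$x_k\to x_*,\qquad\liminf_{k\to\infty}\Delta_k>0,\qquad\sum_k\alpha_k<\infty,\qquad\sum_k\omega_k<\infty .$$

*Proof* By (5),

$$\eta\alpha_k\Delta_k\le\phi(x_k,\sigma_k)-\phi(x_{k+1},\sigma_{k+1})+(\sigma_{k+1}-\sigma_k)v_{k+1}.$$

Summing, and using (9) and $\phi(x_k,\sigma_k)\ge\min_{\mathcal C}f$, we get $\sum_k\alpha_k\Delta_k<\infty$.

The function $\chi(x)=\min_\lambda\|\nabla f(x)+A(x)\lambda\|^2+\|c(x)\|_\infty$ vanishes exactly at the KKT points, and it is continuous on $\mathcal C$ by Assumption 2. By (11), $\Delta_k\ge\kappa\chi(x_k)$. So if the limit point $x_*$ is not a KKT point, there are $\xi,R>0$ such that

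$$\Delta_k\ge\xi\qquad\text{for all large }k\text{ with }\|x_k-x_*\|\le R. \tag{14}$$

The stepsizes $\alpha_k$ with these indices have a finite sum, and so do the step lengths $\alpha_k\|d_k\|$. Choose a large $k_0$ such that $\|x_{k_0}-x_*\|\le R/2$ and these lengths, from $k_0$ on, total at most $R/2$. By induction, $\|x_k-x_*\|\le R$ for all $k\ge k_0$. Consequently,

$$\Delta_k\ge\xi\quad(k\ge k_0),\qquad\sum_k\alpha_k<\infty,\qquad x_k\to x_*. \tag{15}$$

Choose $\bar\alpha\in(0,1]$ so that the remainder in (12) is at most $(1-\eta)\xi\alpha$ when $\alpha\le\bar\alpha$. For $k\ge k_0$, every positive $\alpha\le\min\{\bar\alpha,\omega_k/M\}$ then satisfies (5), so backtracking gives

$$\alpha_k\ge\tau\min\{\bar\alpha,\omega_k/M\}.$$

Since $\sum_k\alpha_k<\infty$, it follows that $\sum_k\omega_k<\infty$. □

Two small changes to the method guarantee (9) and (10).

**Corollary 1** *Suppose that Assumptions 1–3 hold and $\omega_k>0$ for all $k$. Fix $\rho,\delta>0$, and let $\sigma_k=\max\{\sigma_{k-1},\|\mu_k\|_1+\rho\}$ with $\sigma_{-1}=0$. Suppose that, for infinitely many $k$, the set $J_k$ contains every $j$ with $|c_j(x_k)|\ge v_k-\delta$. Then every limit point of $\{x_k\}$ is a KKT point of (1).*

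*Proof* Since $\{\mu_k\}$ is bounded, $\{\sigma_k\}$ is bounded and nondecreasing. This gives Assumption 4 and (9). Also $\omega_k\ge\min\{\delta,1\}$ infinitely often, which gives (10). □

Thus Pshenichny's selection rule is needed only on a subsequence, which may be arbitrarily sparse. These iterations play a role like that of spacer steps [16].

*Remark 1* The proof in [8] relies on two assertions that its hypotheses do not imply. It treats the penalty parameter as a fixed number $\sigma$. It also asserts that $\alpha_k$ stays away from zero on iterations where the predicted reduction $\Delta_k-\frac12d_k^TB_kd_k$ does. This overlooks the restriction $\alpha\le\omega_k/M$ in (12).

Theorem 1 also covers the statement obtained by adding these two assertions as hypotheses. Indeed, a constant penalty parameter satisfies (9). The predicted reduction is at least $\Delta_k/2$ by (11), so the second assertion rules out (15).

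### 3.2 Case II: Affine constraints

For affine constraints, Theorem 1 has a converse.

**Theorem 2** *Suppose that Assumptions 1–4 and (9) hold and that $c$ is affine. Suppose also that, at each KKT point in $\mathcal C$, all components of the multiplier are nonzero. Then the following are equivalent:*

*(a) every limit point of $\{x_k\}$ is a KKT point;*

*(b) $j_k=m$ for infinitely many $k$;*

*(c) condition (10) holds.*

*Proof* By the definition of $\omega_k$, (b) implies (c). By Theorem 1, (c) implies (a).

Assume that (a) holds and (b) fails. Let $x_*$ be a limit point, with multiplier $\lambda_*$, and write

$$r_k=A_k(P_k\mu_k-\lambda_*)+(g_k+A_k\lambda_*).$$

For large $k$, the vector $P_k\mu_k$ has a zero component, while $\lambda_*$ has none. So the norm of the first term is bounded away from zero. The second term is small when $x_k$ is near $x_*$. By (11), property (14) holds, and (15) follows as before.

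Since $c$ is affine, (4) gives $v_{k+1}\ge(1-\alpha_k)v_k$. Take $k_1$ such that $\alpha_k<1$ and $j_k<m$ for all $k\ge k_1$. Then $v_{k_1}\ge\omega_{k_1}>0$, and $\sum_k\alpha_k<\infty$ yields

$$\|c(x_*)\|_\infty\ge v_{k_1}\prod_{k\ge k_1}(1-\alpha_k)>0.$$

This contradicts (a). □

## 4 Counterexamples

Both examples use the specific choices of [8] listed in Sect. 2, with any $\bar m\ge1$ and

$$x=(t,u),\qquad m=2,\qquad j_k=1,\qquad\lambda_0=0,\qquad\tau=\tfrac12 .$$

Both allow the values $\eta=\rho=10^{-3}$ used in the experiments of [8]. In both, $\|d_k\|\ge1$, so a stopping test $\|d_k\|\le\epsilon<1$ is never met. To obtain $m<n$, one can append variables that start at zero and add half their squared norm to $f$.

We use one observation. If $y_i=s_i$ for all $i<k$, then no damping occurs, the scaling factor is one, and each BFGS update maps $I$ to $I$. Hence $B_k=I$.

**Example 1** (Convergence to an infeasible point) Let $\eta\in(0,\frac12)$ and $\rho>0$ be arbitrary, and choose $K$ so that $w=K\rho\ge1$. Consider

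$$f=\tfrac12(t^2+u^2),\qquad c_1=Kt,\qquad c_2=K(u+7-6t).$$

The constraint gradients are constant and linearly independent, and the solution is $(0,-7)$. Define

$$a_k=4^{-k-2},\qquad t_k=\prod_{i\ge k}(1-a_i)^{-1}.$$

Then $t_{k+1}=(1-a_k)t_k$, and $t_k$ decreases to $1$. From $1/t_k\ge1-\sum_{i\ge k}a_i=1-\frac43a_k$ we obtain

$$1<t_k\le\tfrac{12}{11},\qquad t_k-1\le\tfrac43a_kt_k. \tag{16}$$

Start at $x_0=(t_0,0)$. We show by induction that $x_k=(t_k,0)$, $\lambda_k=0$, and $y_i=s_i$ for $i<k$.

Suppose this holds up to index $k$. Since $0<7-6t_k<t_k$, we have $J_k=\{1\}$ and $\omega_k=7K(t_k-1)>0$. Also $B_k=I$, and the subspace (7) is the $t$-axis. Equations (3), (4) and (6) give

$$d_k=(-t_k,0),\qquad\mu_k=0,\qquad\sigma_k=\rho,\qquad\Delta_k=t_k^2+wt_k .$$

Consider a trial stepsize $\alpha\in[2a_k,1]$, and put $t=(1-\alpha)t_k$ and $h=1-t$. By (16),

$$h=\alpha t_k-(t_k-1)\ge\tfrac12(t_k-1)>0.$$

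Thus $t_k-1\le2h$ and $t_k-t\le3h$. At the trial point the largest violation is $c_2=K(1+6h)$. The change in $\phi$ is therefore

$$-\tfrac12(t_k-t)(t_k+t)+w(1+6h-t_k)\ge-\tfrac{36}{11}h+4wh>0,$$

and the trial is rejected.

The next trial stepsize is $\alpha=a_k$. It leads to $t_{k+1}>1$, where $c_1$ is still the largest violation. The change in $\phi$ is

$$-a_k\big(1-\tfrac12a_k\big)t_k^2-a_kwt_k\le-\tfrac12a_k\Delta_k,$$

so this trial is accepted. Hence $x_{k+1}=(t_{k+1},0)$, $\lambda_{k+1}=0$ and $y_k=g_{k+1}-g_k=s_k$. The induction is complete.

All hypotheses of the Claim hold with $\mathcal C=[0,2]\times[-7,0]$. Nevertheless $x_k\to(1,0)$, where $c=(K,K)^T\ne0$. The penalty parameter is constant and may be as large as we like. So (9) holds, and (10) cannot be deleted from Theorem 1.

**Example 2** (Cycling) Let $\eta,\rho\in(0,\frac1{10}]$, and consider

$$f=\tfrac58t^2-\tfrac14t+\tfrac12u^2,\qquad c_1=-3+3t+5t^2-4t^3,\qquad c_2=u$$

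on $\mathcal C=[0,1]\times[-1,1]$. The derivative $\partial_tc_1=3+10t-12t^2$ is concave and takes the values $3$ and $1$ at $t=0$ and $t=1$. So it is positive on $[0,1]$, and Assumption 2 holds.

Start at $x_0=(0,0)$. When $B_k=I$ and $\mathcal T_k$ is the $t$-axis, equations (3), (4) and (6) give the following values, with $J_k=\{1\}$.

| | $x_k=(0,0)$ | $x_k=(1,0)$ |
|---|---|---|
| $f,\ \partial_tf$ | $0,\ -\frac14$ | $\frac38,\ 1$ |
| $c_1,\ \partial_tc_1$ | $-3,\ 3$ | $1,\ 1$ |
| $\omega_k$ | $3$ | $1$ |
| $d_k$ | $(1,0)$ | $(-1,0)$ |
| $\mu_k$ | $-\frac14$ | $0$ |
| $\sigma_k$ | $\frac14+\rho$ | $\rho$ |
| $\Delta_k$ | $1+3\rho$ | $1+\rho$ |
| $\phi(x_k,\sigma_k)-\phi(x_k+d_k,\sigma_k)$ | $\frac18+2\rho$ | $\frac38-2\rho$ |

In each column the last entry exceeds $\eta\Delta_k$. So the unit step is accepted, and it leads to the other point.

It follows that $\lambda_k=(0,0)$ at the first point and $\lambda_k=(-\frac14,0)$ at the second. The corresponding values of $g_k+A_k\lambda_k$ are $(-\frac14,0)$ and $(\frac34,0)$, so $y_k=s_k$ on both moves. By induction, $B_k=I$ and $\mathcal T_k$ is the $t$-axis for every $k$.

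All hypotheses of the Claim hold, yet the iterates alternate between two infeasible points. Here (10) holds, so (9) cannot be deleted from Theorem 1.

## 5 Conclusion

The global convergence theorem of [8] fails as stated, for two independent reasons. Its conclusion holds, with a short proof, once conditions (9) and (10) are added. A nondecreasing penalty parameter and an occasional use of Pshenichny's selection rule enforce both conditions.

The repair has a cost, since that rule selects every constraint near the feasible set. In the setting of Theorem 2 this cost is unavoidable: the limit points are KKT points only if all constraints enter the subproblem infinitely often.

## References

1. Bertsekas, D.P., Tsitsiklis, J.N.: Gradient convergence in gradient methods with errors. SIAM J. Optim. **10**, 627–642 (2000)
2. Boggs, P.T., Tolle, J.W.: Sequential quadratic programming. Acta Numer. **4**, 1–51 (1995)
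3. Byrd, R.H., Nocedal, J., Schnabel, R.B.: Representations of quasi-Newton matrices and their use in limited memory methods. Math. Program. **63**, 129–156 (1994)
4. Chamberlain, R.M.: Some examples of cycling in variable metric methods for constrained minimization. Math. Program. **16**, 378–383 (1979)
5. Goyens, F., Feppon, F.: The Riemannian landing method: from projected gradient flows to SQP. arXiv:2603.24309 (2026)
6. Han, S.-P.: A globally convergent method for nonlinear programming. J. Optim. Theory Appl. **22**, 297–309 (1977)
7. Khanh, P.D., Mordukhovich, B.S., Tran, D.B.: Inexact reduced gradient methods in nonconvex optimization. arXiv:2204.01806 (2022)
8. Lee, J.H., Jung, Y.M., Yuan, Y., Yun, S.: A subspace SQP method for equality constrained optimization. Comput. Optim. Appl. **74**, 177–194 (2019)
9. Liu, X., Wen, Z., Yuan, Y.: Subspace methods for nonlinear optimization. CSIAM Trans. Appl. Math. **2**, 585–651 (2021)
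10. Powell, M.J.D.: A fast algorithm for nonlinearly constrained optimization calculations. In: Watson, G.A. (ed.) Numerical Analysis, Dundee 1977, pp. 144–157. Springer, Berlin (1978)
11. Powell, M.J.D.: Variable metric methods for constrained optimization. In: Bachem, A., Grötschel, M., Korte, B. (eds.) Mathematical Programming: The State of the Art, pp. 288–311. Springer, Berlin (1983)
12. Pshenichny, B.N., Danilin, Yu.M.: Numerical Methods in Extremal Problems. Mir, Moscow (1978)
13. Wolfe, P.: On the convergence of gradient methods under constraint. IBM J. Res. Dev. **16**, 407–411 (1972)
14. Yuan, Y.: Subspace techniques for nonlinear optimization. In: Jeltsch, R., Li, T., Sloan, I.H. (eds.) Some Topics in Industrial and Applied Mathematics, pp. 206–218. Higher Education Press, Beijing (2007)
15. Yuan, Y.: Subspace methods for large scale nonlinear equations and nonlinear least squares. Optim. Eng. **10**, 207–218 (2009)
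16. Zangwill, W.I.: Nonlinear Programming: A Unified Approach. Prentice-Hall, Englewood Cliffs (1969)
17. Zhang, R., Zardini, G.: Random-subspace sequential quadratic programming for constrained zeroth-order optimization. arXiv:2604.02202 (2026)
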